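\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{Exact upper tail probabilities of integrated\\ Brownian motions in $L^p$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the exact upper tail asymptotics of the $L^p[0,1]$ norm of $m$-times integrated Brownian motion for every real $m\ge0$ and every $0<p<\infty$. For integers $m\ge1$, Gao and Yang obtained such asymptotics for $p=2$ and $p=\infty$, and an upper bound for the other $p\ge1$. When $m\ge1$ and $1\le p\le\infty$, we also show that at every level the tail is within a factor $1+6/(m+1)$ of a one-dimensional Gaussian tail, and we bound the error in the asymptotic formula uniformly in $m$ and $p$. The main step is the uniqueness and nondegeneracy of the most likely path. The asymptotic formula extends to a class of self-similar Gaussian processes, including fractional Brownian motion when $H\ge1/2$ or $p\le2$. Asymptotics of Laplace transforms follow.
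\end{abstract}

\noindent\textit{Keywords and phrases}: Integrated Brownian motion, upper tail probability, Laplace method, nondegeneracy, self-similar process

\noindent\textit{AMS 2020 subject classifications}: 60F10, 60G15, 60G18

\section{Introduction}

Let $W$ be a standard Brownian motion. For a real number $m\ge0$, put
\[
X_m(t)=\frac1{\Gamma(m+1)}\int_0^t(t-s)^m\,dW(s),\qquad t\ge0 .
\]
For integer $m$ this is $W$ integrated $m$ times. We write $K_m(s,t)$ for its covariance, $\|\cdot\|_p$ for the (quasi-)norm of $L^p[0,1]$, and
\[
\Psi(r)=\sqrt{2/\pi}\int_r^\infty e^{-z^2/2}dz
\]
for the two-sided standard normal tail. The Cameron--Martin space of $X_m$ on $[0,1]$ consists of the functions $f(t)=\Gamma(m+1)^{-1}\int_0^t(t-s)^mh(s)ds$, normed by $\|f\|_{\cH}=\|h\|_2$. Set
\begin{equation}\label{sigma}
\sigma_{m,p}=\max\{\|f\|_p:\ \|f\|_{\cH}\le1\}.
\end{equation}
In particular, $\sigma_{m,\infty}^{-2}=\Gamma(m+1)^2(2m+1)$. For $p\ge1$, $\sigma_{m,p}^2$ is the norm of the covariance operator from $L^{p/(p-1)}$ to $L^p$.

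Our subject is $\PP\{\|X_m\|_p>r\}$ for large $r$. For $m=0$ its exact asymptotics was found for all $0<p<\infty$ by Fatalov \cite{F03}; see also \cite{JL} for $p=1$. For integers $m\ge1$, Gao and Yang \cite[Theorem 1.1]{GY} found it for $p=\infty$ and $p=2$, using results of Talagrand \cite{T} and Zolotarev \cite{Z}. For general $1\le p<\infty$ they proved \cite[Theorem 1.2]{GY}
\begin{equation}\label{GYbound}
\PP\{\|X_m\|_p>r\}\le c_1(m,p)\exp\Big\{-\frac{r^2}{2\sigma_{m,p}^2}+c_2(m,p)\,r^{\frac2{2m+3}}\Big\},
\end{equation}
and we know of no later improvement. Our first theorem gives the exact asymptotics for all $m$ and all finite $p$.

\begin{theorem}\label{th:exact}
Let $m\ge0$ and $0<p<\infty$, and write $\sigma=\sigma_{m,p}$.

(I). The maximum in \eqref{sigma} is attained at exactly two functions $\pm U$, and $U>0$ on $(0,1]$. The operator on $L^2[0,1]$ with kernel
\begin{equation}\label{kernel}
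\sigma^{-p}\,U(s)^{p/2-1}K_m(s,t)\,U(t)^{p/2-1}
\end{equation}
has finite trace. Its eigenvalues satisfy $1=\mu_1>\mu_2\ge\mu_3\ge\dots\ge0$ and $(p-1)\mu_2<1$.

(II). As $r\to\infty$,
\begin{equation}\label{main}
\PP\{\|X_m\|_p>r\}\sim C_{m,p}\sqrt{\frac2\pi}\,\frac\sigma r\exp\Big\{-\frac{r^2}{2\sigma^2}\Big\},
\qquad C_{m,p}=\prod_{n\ge2}\big(1-(p-1)\mu_n\big)^{-1/2}.
\end{equation}
\end{theorem}

For $p=2$ the $\mu_n$ are the eigenvalues of the covariance operator divided by the largest one, and \eqref{main} is the formula of \cite{GY}. For $p=1$ we get $C_{m,1}=1$ and $\sigma_{m,1}^{-2}=\Gamma(m+2)^2(2m+3)$. We have no closed form for the two constants in general. For $m,p\ge1$, however, they lie in narrow explicit intervals, and \eqref{main} has a version valid at every level. We set $C_{m,\infty}=1$.

\begin{theorem}\label{th:uniform}
Let $m\ge1$ and $1\le p\le\infty$.

(I). If $p<\infty$ and $a=p(m+\frac12)+1$, then
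\[
1-\frac1{a^2}\le\Gamma(m+1)^2(2m+1)\,a^{2/p}\sigma_{m,p}^2\le1,
\qquad 1\le C_{m,p}\le1+\frac{8(p-1)}{p^2(2m+1)^2}.
\]

(II). For every $r>0$,
\begin{equation}\label{sandwich}
1\le\frac{\PP\{\|X_m\|_p>r\sigma_{m,p}\}}{\Psi(r)}\le1+\frac6{m+1}.
\end{equation}

(III). There is an absolute constant $c$ such that, for every $r>0$,
\begin{equation}\label{rate}
\left|\frac{\PP\{\|X_m\|_p>r\sigma_{m,p}\}}{\Psi(r)}-C_{m,p}\right|\le\frac c{r^2}.
\end{equation}
For $p=2$ and fixed $m$, the left side is of exact order $r^{-2}$ as $r\to\infty$.
\end{theorem}

By (II), the growing factor $c_1\exp\{c_2r^{2/(2m+3)}\}$ in \eqref{GYbound} can be replaced by $4\sigma_{m,p}/r$. Part (III) contains both asymptotic formulas of \cite{GY} for $m\ge1$, now with a rate. It fails for $m=0$: Fatalov's formula gives $C_{0,p}\to\sqrt2$ as $p\to\infty$, whereas $\PP\{\|W\|_\infty>r\}\sim2\Psi(r)$.

Theorem \ref{th:exact} also determines the growth of Laplace transforms. The case $m=0$ of the next statement is in \cite{F10}. For integers $m\ge1$ and $1\le\theta<2$, \cite{GY} has the case $p=2$ and an upper bound for the other finite $p\ge1$.

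\begin{corollary}\label{cor:laplace}
For $m\ge0$, $0<p<\infty$ and $0<\theta<2$, as $r\to\infty$,
\[
\EE\exp\{r\|X_m\|_p^\theta\}\sim\frac{2C_{m,p}}{\sqrt{2-\theta}}
\exp\Big\{\frac{2-\theta}{2\theta}\big(r\theta\sigma_{m,p}^\theta\big)^{\frac2{2-\theta}}\Big\}.
\]
\end{corollary}

The shape of \eqref{main} is familiar from the Laplace method for Gaussian measures \cite{PF,F03}, in which one must first show that the maximizers are nondegenerate. For $m=0$ this is a question about a second order differential equation. For larger integers $m$ the equation has order $2m+2$, and for other $m$ it is nonlocal. When $p\le2$, positivity of the covariance is enough, as in Boyd's work on matrix norms \cite{B}. The difficulty is the inequality $(p-1)\mu_2<1$ for $p>2$.

To prove it we differentiate the Euler--Lagrange equation along the scaling group, a standard device for ground states (see \cite{FL}). This produces a positive supersolution for the covariance of the process \emph{conditioned to vanish at time one}, and the inequality follows for every positive critical point. Uniqueness then comes from Boyd's power iteration and a connectedness argument. Lu \cite{L} recently proved uniqueness and convergence of such an iteration for a related convolution problem on the whole line, by counting sign changes. In the probabilistic part we split off the direction of largest variance, as in \cite{T,DMW}. The explicit constant in \eqref{sandwich} comes from the sharp Sobolev inequality of Sz.-Nagy \cite{N}.

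The proof of Theorem \ref{th:exact} uses little about $X_m$, and it gives the following more general result.

\begin{theorem}\label{th:general}
Let $X$ be a continuous centered Gaussian process, self-similar of index $H>0$, with $\EE X(1)^2=1$. Put $k(x)=e^{Hx}\,\EE X(1)X(e^{-x})$ and consider the conditions
\begin{itemize}
\item[\rm(K1)] $\inf_{x\ge0}e^{x/2}k(x)>0$;
\item[\rm(K2)] on $[0,\infty)$, $k(x)$ is nonincreasing and $e^{Hx}k(x)$ is nondecreasing.
\end{itemize}
Then Theorem \ref{th:exact} holds for $X$, with its own covariance and Cameron--Martin space, for $0<p\le2$ under {\rm(K1)} and for $2<p<\infty$ under {\rm(K2)}.

In particular, it holds for fractional Brownian motion if $H\ge1/2$ or $p\le2$. It holds for all $0<p<\infty$ for fractional Brownian motion of any Hurst index integrated one or more times.
\end{theorem}

Fractional Brownian motion itself with $H<1/2$ and $p>2$ is not covered.

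\section{Proofs}

\subsection{Proof of Theorem \ref{th:exact}}\label{sec:exact}

Multiplying the process by a constant does not change the $\mu_n$. We therefore work with $X=X_m/\sigma_{m,\infty}$, and $\sigma$ now denotes the maximum \eqref{sigma} for $X$. Put $H=m+\frac12$ and $a=pH+1$. The process $Z(x)=e^{Hx}X(e^{-x})$ is stationary with variance one. Its covariance function $k$ is even, and for $x\ge0$
\begin{equation}\label{k}
k(x)=(2m+1)e^{-x/2}\int_0^1(1-v)^m(1-e^{-x}v)^mdv=\int_{\mathbb R}\psi(y)\psi(y+x)dy,
\end{equation}
where $\psi(y)=\sqrt{2m+1}\,e^{-y/2}(1-e^{-y})^m1_{\{y>0\}}$. The first formula shows that $e^{x/2}k(x)$ is nondecreasing. Since $\psi$ is log-concave, the second shows that $k$ is log-concave, and hence nonincreasing on $[0,\infty)$. So (K1) and (K2) hold. In the rest of this subsection we use only (K1) if $p\le2$, and only (K2) if $p>2$. Either one implies $k>0$.

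Integrals without limits are over $[0,\infty)$. Put $|f|_p^p=\int|f|^pe^{-ax}dx$, so that $\|X\|_p=|Z|_p$. From now on $(\cH,\|\cdot\|)$ is the reproducing kernel space of $Z$ on $[0,\infty)$. The substitution $f(x)=e^{Hx}F(e^{-x})$ identifies it with the Cameron--Martin space of $X$, and $\sigma=\max_{\|f\|\le1}|f|_p$. As $|f(x)|\le\|f\|$, weak convergence in $\cH$ implies bounded pointwise convergence. Hence the unit ball is compact for $|\cdot|_p$. For $g\in L^1$ we have
\[
\cK g:=\int k(\cdot-y)g(y)dy\in\cH,\qquad\langle\cK g,f\rangle=\int gf\,dx,\qquad\|\cK g\|\le\int|g|\,dx .
\]

For $u\in\cH$ with $u>0$ and $\|u\|=1$, put
\[
d\omega=|u|_p^{-p}u^{p-2}e^{-ax}dx,\qquad g=|u|_p^{-p}u^{p-1}e^{-ax},\qquad d\nu=u^2d\omega .
\]
Then $\nu$ is a probability measure. We call $u$ a \emph{positive solution} if $\omega$ is finite and $u=\cK g$. In that case let
\[
Bf(x)=\int k(x-y)f(y)\,d\omega(y).
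\]
This is the covariance operator of $Z$ in $L^2(\omega)$. Its trace is the mass of $\omega$, and we call its eigenvalues $\mu_1\ge\mu_2\ge\cdots$. The kernel is strictly positive and $Bu=u>0$, so $\mu_1=1>\mu_2$ by the Perron--Jentzsch theorem. If $j:\cH\to L^2(\omega)$ is the inclusion, then $B=jj^*$. The operator $j^*j$ on $\cH$ is given by the same formula and has the same nonzero eigenvalues. Therefore
\begin{equation}\label{gap}
\int uh\,d\omega=0,\qquad\int h^2d\omega\le\mu_2\|h\|^2\qquad\text{for }h\in\cH,\ h\perp u .
\end{equation}

\begin{lemma}\label{lem:gap}
If $p>2$, every positive solution satisfies $(p-1)\mu_2<1$.
\end{lemma}

\begin{proof}
By (K2), $k$ is Lipschitz on $\mathbb R$ with $|k'|\le Hk$. Hence $|u'|\le Hu$. We have $g'dx=((p-1)u'-au)d\omega$. Differentiating $u=\cK g$ and integrating by parts gives
\[
u'=g(0)k+\cK g'=g(0)k-au+(p-1)Bu'.
\]
In particular $u'$ is continuous. Put $w=\frac a{p-2}u-u'$. This function is bounded, and it is positive because $a/(p-2)>H$. The last display and $Bu=u$ give
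\begin{equation}\label{w}
(p-1)Bw=w+g(0)k\qquad\text{on }[0,\infty).
\end{equation}

Let $B_0$ be the operator on $L^2(\omega)$ with kernel $k(x-y)-k(x)k(y)$. It is the covariance operator of $Z-Z(0)k$. Its kernel is nonnegative, since $k(x-y)\ge k(\max\{x,y\})\ge k(x)k(y)$ for $x,y\ge0$. At $x=0$, \eqref{w} reads $(p-1)\int kw\,d\omega=w(0)+g(0)$. Subtracting $k$ times this identity from \eqref{w}, we obtain
\[
(p-1)B_0w=w-w(0)k<w .
\]
Since the kernel is nonnegative, the eigenvalue $\|B_0\|$ has an eigenfunction $\chi\ge0$. Integrating the last inequality against $\chi\,d\omega$ gives $(p-1)\|B_0\|<1$. Finally, $B-B_0$ has rank one, so $\mu_2\le\|B_0\|$ by the min-max principle.
\end{proof}

\begin{lemma}\label{lem:unique}
For $0<p<\infty$ there is a positive solution $u$ such that $\pm u$ are the only maximizers of $|\cdot|_p$ on the unit ball of $\cH$.
\end{lemma}

\begin{proof}
Write $J(f)=|f|_p^p$. Suppose first that $p\le2$, and let $u$ maximize $J$ over $\{f\ge0,\ \|f\|\le1\}$. Then $\|u\|=1$, and for $\varepsilon>0$, $x\ge0$,
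\[
J\big(u+\varepsilon k(\cdot-x)\big)\le J(u)\big(1+2\varepsilon u(x)+\varepsilon^2\big)^{p/2}.
\]
Subtract $J(u)$, divide by $\varepsilon$ and use Fatou's lemma. This gives
\[
\int_{\{u>0\}}k(x-y)u(y)^{p-1}e^{-ay}dy\le J(u)\,u(x).
\]
By (K1), it follows that $u(x)\ge c_0e^{-x/2}$ for some $c_0>0$. As $a-1+p/2>0$, the measure $\omega$ is finite. Thus $g\in L^1$ and $\cK g\le u$. Consequently $\|\cK g\|^2\le\int gu\,dx=1=\langle\cK g,u\rangle$, which forces $\cK g=u$. For any $f\in\cH$, Jensen's inequality and \eqref{gap} now give
\[
|f|_p=|u|_p\|f/u\|_{L^p(\nu)}\le|u|_p\|f\|_{L^2(\omega)}\le|u|_p\|f\|.
\]
The last inequality is strict unless $f$ is a multiple of $u$.

Now let $p>2$. Put $D(f)=\cK(|f|^{p-2}fe^{-ax})$, so that $\nabla J=pD$. The map $D$ is $C^1$ on $\cH$ and sends weakly convergent sequences to norm convergent ones. The map $\Theta f=D(f)/\|D(f)\|$ preserves the closed connected set $\mathcal S=\{f\ge0,\ \|f\|=1\}$. Its fixed points in $\mathcal S$ are exactly the positive solutions. At a fixed point $u$ its derivative is $(p-1)PB$, where $P$ is the projection onto $u^\perp$. By Lemma \ref{lem:gap} this derivative has norm less than one. So every fixed point attracts a neighborhood of itself.

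For $f\in\mathcal S$, convexity of $J$ gives
\[
J(\Theta f)-J(f)\ge p\langle D(f),\Theta f-f\rangle=\frac p2\|D(f)\|\,\|\Theta f-f\|^2,
\]
and $\|D(f)\|\ge\langle D(f),f\rangle=J(f)>0$. Hence an orbit $f_n=\Theta^nf$ has $\|D(f_n)\|\ge J(f)$, is relatively compact, and satisfies $\|f_{n+1}-f_n\|\to0$. Any of its limit points is a fixed point, and then the orbit converges to it. The basins of attraction of the fixed points are therefore disjoint, relatively open sets that cover $\mathcal S$. By connectedness there is exactly one fixed point $u$.

Let $f$ be any maximizer, and put $q=|f|^{p-2}fe^{-ax}$. The Lagrange condition is $\cK q=\sigma^pf$. By H\"older's inequality, $\int|q|h\,dx\le\sigma^p$ whenever $\|h\|\le1$. Hence $\|\cK|q|\|\le\|\cK q\|$. Since $\|\cK q\|^2=\iint k(x-y)q(x)q(y)\,dx\,dy$ and $k>0$, the function $q$ does not change sign. So $f$ or $-f$ is a fixed point in $\mathcal S$, and $f=\pm u$.
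\end{proof}

Fix this $u$, and put $U(t)=t^Hu(-\log t)$. The change of variables makes $B$ unitarily equivalent to the operator \eqref{kernel}. This proves part (I).

For part (II), put $\xi=\int Zg\,dx$. Then $\xi$ is standard normal and $\EE\xi Z(x)=u(x)$. So $Y=Z-\xi u$ is independent of $\xi$, and its reproducing kernel space is $u^\perp$. Let $V=Y/u$. By the Karhunen--Lo\`eve expansion in $L^2(\omega)$,
\begin{equation}\label{Q}
\int V\,d\nu=0,\qquad Q:=\int V^2d\nu\overset{d}{=}\sum_{n\ge2}\mu_n\zeta_n^2,
\end{equation}
with independent standard normal $\zeta_n$. Define
\[
R(z)=\|z+V\|_{L^p(\nu)}^2-z^2,\qquad G=\sup_{z\in\mathbb R}R(z)\ge0 .
\]
Both depend only on $Y$, and $\|X\|_p^2=\sigma^2(\xi^2+R(\xi))$.

\begin{lemma}\label{lem:dom}
Almost surely $R(z)\to(p-1)Q$ as $|z|\to\infty$. Moreover $\EE e^{\eta G/2}<\infty$ for some $\eta>1$.
\end{lemma}

\begin{proof}
We have $\big||1+y|^p-1-py\big|\le c_p(y^2+|y|^{\max\{p,2\}})$ for real $y$. So dominated convergence gives $\int|1+V/z|^pd\nu=1+\binom p2Qz^{-2}+o(z^{-2})$, which is the first claim. This computation applies to any function of mean zero in $L^2(\nu)\cap L^p(\nu)$.

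If $p\le2$, then $G\le Q$ by Jensen's inequality, and the second claim follows from \eqref{Q} and $\mu_2<1$.

Let $p>2$. On the Banach space $E=\{y:\ |y|_p<\infty,\ \int yg\,dx=0\}$ define
\[
\mathcal G(y)=\sup_z\big(\sigma^{-2}|zu+y|_p^2-z^2\big),
\]
so that $G=\mathcal G(Y)$. The function $t\mapsto|zu+ty|_p^2$ has derivative zero at $t=0$. By H\"older's inequality its second derivative is at most $2(p-1)|y|_p^2$. Hence $|y|_p^2\le\sigma^2\mathcal G(y)\le(p-1)|y|_p^2$. Also $\mathcal G$ is convex, even and homogeneous of degree two, so $\sqrt{\mathcal G}$ is an equivalent norm on $E$.

Take $h\in u^\perp$ with $\|h\|\le1$. By Lemma \ref{lem:unique}, $\sigma^{-2}|zu+h|_p^2-z^2<1$ for every $z$. As $|z|\to\infty$ this expression tends to $(p-1)\int h^2d\omega$, which is less than one by \eqref{gap} and Lemma \ref{lem:gap}. Thus $\mathcal G(h)<1$. By compactness, the maximum $\gamma$ of $\mathcal G$ over these $h$ is less than one. For a centered Gaussian vector $Y$ in a separable Banach space with norm $\|\cdot\|_*$, one has $\EE\exp\{\eta\|Y\|_*^2/2\}<\infty$ whenever $\eta\sup\|h\|_*^2<1$, the supremum being over the Cameron--Martin unit ball \cite[Section 3.1]{LT}. So any $\eta>1$ with $\eta\gamma<1$ will do.
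\end{proof}

Now let
\[
\Lambda_r=\frac{\PP\{\xi^2+R(\xi)>r^2\mid Y\}}{\Psi(r)},\qquad\text{so that}\qquad
\EE\Lambda_r=\frac{\PP\{\|X\|_p>r\sigma\}}{\Psi(r)}.
\]
The density of $\xi^2$ is log-convex, hence so is its tail $b\mapsto\Psi(\sqrt b)$. As $\Psi(0)=1$, this gives $\Psi(\sqrt{b_1+b_2})\ge\Psi(\sqrt{b_1})\Psi(\sqrt{b_2})$ for $b_1,b_2\ge0$. Also
\[
\frac{\sqrt{2/\pi}\,e^{-z^2/2}}{\Psi(z)}=\EE(\xi\mid\xi>z)\le z+\sqrt{2/\pi},\qquad z\ge0,
\]
because the mean overshoot of $\xi$ decreases in $z$. Therefore, for all $r>0$,
\begin{equation}\label{dom}
\Lambda_r\le\frac{\Psi\big(\sqrt{(r^2-G)_+}\big)}{\Psi(r)}\le\frac1{\Psi(\sqrt G)}\le M:=\big(1+\sqrt{\pi G/2}\big)e^{G/2}.
\end{equation}
By Lemma \ref{lem:dom}, $\EE M<\infty$. Fix $Y$ and $\varepsilon>0$. By the same lemma, for large $r$ the set $\{z:z^2+R(z)>r^2\}$ lies between the two sets $\{z:z^2>r^2-(p-1)Q\pm\varepsilon\}$. Since $\Psi(\sqrt{r^2-b})/\Psi(r)\to e^{b/2}$ for every real $b$, we get $\Lambda_r\to e^{(p-1)Q/2}$ almost surely. Dominated convergence and \eqref{Q} give
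\[
\EE\Lambda_r\to\EE e^{(p-1)Q/2}=\prod_{n\ge2}\big(1-(p-1)\mu_n\big)^{-1/2},
\]
which is \eqref{main}. \qed

\subsection{Proof of Theorem \ref{th:uniform}}

We keep the notation above. It suffices to treat $p<\infty$. Indeed, $\|X_m\|_p$ increases to $\|X_m\|_\infty$ as $p\to\infty$, and (I) gives $\sigma_{m,p}\to\sigma_{m,\infty}$ and $C_{m,p}\to1$. Note that $a\ge3p/2+1\ge5/2$. In this subsection $c$ and the constants in $O(\cdot)$ are absolute.

We first collect properties of $k$. Since $k$ is nonincreasing and $e^{x/2}k(x)$ is nondecreasing on $[0,\infty)$, we have $|k'|\le k/2$. For $m\ge1$, convexity gives
\[
(1-e^{-x}v)^m\ge(1-v)^m+m(1-v)^{m-1}(1-e^{-x})v .
\]
Inserting this in \eqref{k}, we get $k(x)\ge y(3-y^2)/2$ with $y=e^{-x/2}\le1$. Moreover
\[
(3-y^2)(1+y^4)-4y=(1-y)^2(3+2y-2y^3-y^4)\ge0,
\]
and so $k(x)\ge1/\cosh x$. From $u=\cK g$ and $k(x-y)\ge k(x)k(y)$ we conclude that
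\begin{equation}\label{u}
|u'|\le u/2,\qquad u(0)/\cosh x\le u(x)\le1 .
\end{equation}

\medskip\noindent\emph{Proof of (I).}
As $k'$ is odd, $\int u'g\,dx=\iint k'(x-y)g(x)g(y)\,dx\,dy=0$. This says that $\int(u^p)'e^{-ax}dx=0$, that is, $u(0)^p=a\sigma^p$. Let $g_0=ae^{-ax}$ and $f=\cK g_0/\|\cK g_0\|$. Jensen's inequality gives $a^{1/p}\sigma\ge\int fg_0\,dx=\|\cK g_0\|$. The distance between two independent variables with density $g_0$ again has density $g_0$, so
\[
\|\cK g_0\|^2=\int kg_0\,dx\ge\Big(\int g_0\cosh x\,dx\Big)^{-1}=1-a^{-2}.
\]
Thus
\begin{equation}\label{u0}
1-a^{-2}\le u(0)^2=a^{2/p}\sigma^2\le1,
\end{equation}
which is the first assertion.

Next, $1+\EE Q=\operatorname{tr}B=u(0)^{-p}\int u^{p-2}g_0\,dx$. If $p\ge2$, the last integral is at most $u(0)^{p-2}$ by Jensen's inequality, because $\int u^pg_0\,dx=u(0)^p$. If $1\le p\le2$, it is at most $u(0)^{p-2}\int g_0\cosh x\,dx$ by \eqref{u}. Using \eqref{u0} and $a^2-1\ge a(a-\frac12)$, we obtain
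\begin{equation}\label{EQ}
\EE Q\le\frac1{a^2-1}\quad(p\ge2),\qquad
\EE Q\le\frac{2a^2-1}{(a^2-1)^2}\le\frac2{(a-\frac12)^2}\quad(p\ge1).
\end{equation}
Hence $\delta:=(p-1)\sum_{n\ge2}\mu_n\le2(p-1)/(pH)^2\le2/9$, and $1\le C_{m,p}\le(1-\delta)^{-1/2}\le1+\delta$. This proves (I).

\medskip
For (II) we need an explicit bound on $G$. It will come from the following form of the one-dimensional Sobolev inequality.

\begin{lemma}\label{lem:sob}
For $p>2$ and every locally Lipschitz function $F$ on $(0,1)$,
\[
\|F\|_p^2\le\|F\|_2^2+\frac p2\,4^{2/p}\int_0^1T^{1+2/p}F'(T)^2dT .
\]
\end{lemma}

\begin{proof}
We may assume that the right side is finite and, by truncation, that $F$ is bounded. Let $\beta=2/(p-2)$ and $\phi=\cosh^{-\beta}$, so that $-\phi''+\beta^2\phi=\beta(\beta+1)\phi^{p-1}$. The sharp inequality of Sz.-Nagy \cite{N} says that $\phi$ minimizes $\int_{\mathbb R}(f'^2+\beta^2f^2)/\|f\|_{L^p(\mathbb R)}^2$ over nonzero $f\in H^1(\mathbb R)$. The minimum is $\beta(\beta+1)I^{1-2/p}$, where $I=\int_{\mathbb R}\phi^p$.

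Take $f(y)=\phi(y)F(T(y))$ with $T(y)=I^{-1}\int_{-\infty}^y\phi^p$. After an integration by parts, the inequality becomes
\[
\|F\|_p^2\le\|F\|_2^2+\int_0^1\frac{\phi(y(T))^{p+2}}{\beta(\beta+1)I^2}\,F'(T)^2dT .
\]
Put $n=p\beta=2(\beta+1)>2$. From $(\phi^p)'\le n\phi^p$ we get $\phi^p\le nIT$. So the weight in the integral is at most $2p(nI)^{2/p-1}T^{1+2/p}$; this also shows that $f\in H^1(\mathbb R)$. Finally, convexity of $\log\cosh$ gives
\[
nI=\int_{\mathbb R}\cosh^{-n}(y/n)\,dy\ge\int_{\mathbb R}\cosh^{-2}(y/2)\,dy=4 .\qedhere
\]
\end{proof}

\noindent\emph{Proof of (II).}
For $p\ge1$, Jensen's inequality gives $R\ge0$, and hence the lower bound.

For the upper bound we show that $G\le\widetilde G$, where $\widetilde G$ is the squared norm of a centered Gaussian vector in a Hilbert space and
\begin{equation}\label{tau}
\EE\widetilde G\le\tau:=\frac9{4(m+1)^2}\le\frac9{16}.
\end{equation}
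If $p\le2$, take $\widetilde G=Q$ and use \eqref{EQ} with $a-\frac12\ge m+1$.

Since $X_m'=X_{m-1}$, the process $Z$ is continuously differentiable, and
\begin{equation}\label{Zprime}
\EE Z(x)Z'(x)=0,\qquad\EE Z'(x)^2=\EE X'(1)^2-H^2=\frac{2m+1}{4(2m-1)}\le\frac34 .
\end{equation}
By \eqref{u}, the process $uV'=Z'-Zu'/u$ therefore has variance at most one.

Let $p>2$. The density $\rho=\sigma^{-p}u^pe^{-ax}$ of $\nu$ satisfies $\rho'\le-b\rho$, where $b=a-p/2=pm+1$. Hence $T(x):=\nu(x,\infty)\le\rho(x)/b$. The map $T$ carries $\nu$ to Lebesgue measure on $(0,1)$. We apply Lemma \ref{lem:sob} to $z+V$ as a function of $T$, and use $T^{1+2/p}/\rho\le b^{-1-2/p}\rho^{2/p}$. This gives
\[
G\le\widetilde G:=Q+\frac{p\,4^{2/p}}{2b^{1+2/p}\sigma^2}\int(uV')^2e^{-2ax/p}dx .
\]
By \eqref{u0} and $a\ge2m+2\ge4$, the mean of the second term is at most
\[
\frac{16}{15}\,\frac{p^2}{4ab}\Big(\frac{4a}b\Big)^{2/p}
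\le\frac{16}{15}\,\frac{4^{2/p}}{(2m+2/p)^2}\le\frac{64}{15(2m+1)^2}.
\]
Here we used $(a/b)^{2/p}\le a/b$, and then the fact that $4^y/(2m+y)^2$ increases on $[0,1]$. Together with \eqref{EQ}, this gives $(m+1)^2\EE\widetilde G\le\frac{256}{135}+\frac4{15}<\frac94$, which proves \eqref{tau}.

In law, $\widetilde G=\sum\tau_j\zeta_j^2$ with $\tau_j\ge0$ and $\sum\tau_j\le\tau$. By Jensen's inequality, $\EE\varphi(G)\le\EE\varphi(\tau\xi^2)$ for every increasing convex $\varphi$ on $[0,\infty)$. In particular,
\begin{equation}\label{moments}
\EE e^{G/2}\le(1-\tau)^{-1/2},\qquad\EE Ge^{G/2}\le\tau(1-\tau)^{-3/2},\qquad\EE e^{3G/4}\le3 .
\end{equation}
By \eqref{dom} and the Cauchy--Schwarz inequality,
\[
\EE\Lambda_r\le\frac1{\sqrt{1-\tau}}+\frac{\sqrt{\pi\tau/2}}{1-\tau}\le1+\tau+3\sqrt\tau\le1+4\sqrt\tau=1+\frac6{m+1}.
\]

\medskip\noindent\emph{Proof of (III).}
Put
\[
N=1+p|Y(0)|+\sup_{x\ge0}e^{-x/8}|Y'(x)|,\qquad\text{so that}\qquad|Y(x)|\le N(x+1/p)e^{x/8}.
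\]
Each moment of $N$ is bounded uniformly in $m$ and $p$. To see this, note that $\EE Y(0)^2=1-u(0)^2\le p^{-2}$ and $|Y'|\le|Z'|+|\xi|/2$. With $s=e^{-y}$,
\[
\psi'(y)=\sqrt{2m+1}\,\big(Hs^{3/2}-\tfrac12s^{1/2}\big)(1-s)^{m-1}1_{\{y>0\}}.
\]
This is a difference of two unimodal functions bounded by $c$, so its supremum and total variation are at most $c$. Hence
\[
\EE\big(Z'(x+h)-Z'(x)\big)^2=\int_{\mathbb R}\big(\psi'(y+h)-\psi'(y)\big)^2dy\le c|h| .
\]
By \eqref{Zprime} and the inequalities of Dudley and Borell \cite{LT}, each moment of $\sup_{[0,1]}|Z'|$ is bounded uniformly in $m$. Summing over unit intervals and using stationarity gives the assertion about $N$.

Next we claim that
\begin{equation}\label{fourth}
\int(pV)^4(1+|\varepsilon V|)^{(p-4)_+}d\nu\le cN^4\qquad\text{if }|\varepsilon|N\le1/4 .
\end{equation}
The integral equals $\sigma^{-p}\int(pY)^4\kappa\,e^{-ax}dx$, where $\kappa=u^{p-4}$ for $p<4$ and $\kappa=(u+|\varepsilon Y|)^{p-4}$ for $p\ge4$. In the first case $\kappa\le ce^{3x/2}$, because $u\ge u(0)e^{-x/2}$. In the second case $u+|\varepsilon Y|\le e^{3x/8+1/(4p)}$, so $\kappa\le ce^{3px/8}$. In both cases $\kappa e^{x/2}\le ce^{4ax/5}$. Also $\sigma^{-p}\le ca$ by \eqref{u0}, since $p\le a$. So the integral is at most $cN^4\int(1+ax)^4e^{-ax/5}a\,dx$, which proves \eqref{fourth}.

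Uniformly in $p\ge1$ and $y\in\mathbb R$,
\[
|1+y|^p=\sum_{j=0}^3\binom pjy^j+O\big(p^4y^4(1+|y|)^{(p-4)_+}\big).
\]
This is Taylor's formula if $p\ge4$ or $|y|\le1/2$; in the remaining case every term is $O(y^4)$. By \eqref{fourth}, $\int|pV|^jd\nu\le cN^j$ for $j=2,3$. Take $y=V/z$, integrate against $\nu$, and raise to the power $2/p$. If $|z|/N$ exceeds a suitable absolute constant, we find
\begin{equation}\label{expansion}
R(z)=A+\frac Lz+O\Big(\frac{N^4}{z^2}\Big),
\end{equation}
where $A=(p-1)Q=O(N^2)$ and $L=\frac2p\binom p3\int V^3d\nu=O(N^3)$. Note that $A\le G$.

By (I) and (II), we may assume that $r$ exceeds a large absolute constant. Consider the event $\Omega=\{N\le r^{1/3},\ G\le r^2/2\}$. On $\Omega$, the convex function $z^2+R(z)$ exceeds $r^2$ exactly outside an interval $[-z_-,z_+]$, where
\[
z_\pm^2=r^2-R(\pm z_\pm),\qquad r/\sqrt2\le z_\pm\le r .
\]
From \eqref{expansion} we get first $r/z_\pm=1+O(N^2/r^2)$, and then $R(\pm z_\pm)=A\pm L/r+O(N^4/r^2)$. We have $N^3\le r$ and $\Psi(z)=\sqrt{2/\pi}\,z^{-1}e^{-z^2/2}(1-z^{-2}+O(z^{-4}))$. It follows that
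\[
\frac{\Psi(z_\pm)}{\Psi(r)}=e^{A/2}\Big(1\pm\frac L{2r}+O\Big(\frac{N^6}{r^2}\Big)\Big).
\]
Now $\Lambda_r$ is the average of these two ratios, so the terms containing $L$ cancel. Outside $\Omega$ we have $N^6+2G\ge r^2$, and both $\Lambda_r$ and $e^{A/2}$ lie in $[0,M]$. So in all cases
\begin{equation}\label{final}
r^2\,|\Lambda_r-e^{A/2}|\le c\,(N^6+G)M .
\end{equation}
The right side has mean at most $c$, by H\"older's inequality, the last bound in \eqref{moments} and the moment bounds for $N$. Since $\EE e^{A/2}=C_{m,p}$, this proves \eqref{rate}.

If $p=2$, then $R\equiv Q$, and the expansion of $\Psi$ gives $r^2(\Lambda_r-e^{Q/2})\to\frac12Qe^{Q/2}$. By \eqref{final} and dominated convergence, $r^2(\EE\Lambda_r-C_{m,2})\to\frac12\EE Qe^{Q/2}>0$. \qed

\subsection{Proof of Corollary \ref{cor:laplace}}

With $\lambda=r\sigma_{m,p}^\theta$, we have
\[
\EE\exp\{r\|X_m\|_p^\theta\}=1+\int_0^\infty\PP\{\|X_m\|_p>z\sigma_{m,p}\}\,d\big(e^{\lambda z^\theta}\big).
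\]
If the probability is replaced by $\Psi(z)$, the right side becomes $\EE e^{\lambda|\xi|^\theta}$. Put $z_0=(\lambda\theta)^{1/(2-\theta)}$. The one-dimensional Laplace method gives
\[
\EE e^{\lambda|\xi|^\theta}=\sqrt{\frac2\pi}\,z_0\int_0^\infty e^{z_0^2(y^\theta/\theta-y^2/2)}dy
\sim\frac2{\sqrt{2-\theta}}\exp\Big\{\frac{2-\theta}{2\theta}z_0^2\Big\}.
\]
Any bounded range of $z$ contributes only $e^{O(r)}$, which is negligible because $z_0^2/r\to\infty$. So Theorem \ref{th:exact} gives $\EE\exp\{r\|X_m\|_p^\theta\}\sim C_{m,p}\EE e^{\lambda|\xi|^\theta}$. \qed

\subsection{Proof of Theorem \ref{th:general}}

The process $Z(x)=e^{Hx}X(e^{-x})$ is continuous and stationary with covariance $k$. After its first paragraph, Section \ref{sec:exact} used only this fact, together with (K1) for $p\le2$ and (K2) for $p>2$. This proves the general statement, and it remains to check the examples.

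For fractional Brownian motion, with $y=e^{-x}\in(0,1]$,
\[
2k(x)=y^H+y^{-H}\big(1-(1-y)^{2H}\big)\ge y^H+\min\{1,2H\}\,y^{1-H}.
\]
This gives (K1) for every $H\in(0,1)$. The derivative of $k$ with respect to $y$ has the sign of
\[
y^{2H}+(1+y)(1-y)^{2H-1}-1\ge y^2+(1-y^2)-1=0,
\]
so $k$ is nonincreasing in $x\ge0$. With $t=e^x$ we have $2e^{Hx}k(x)=1+t^{2H}-(t-1)^{2H}$, which is nondecreasing when $H\ge1/2$. So (K2) holds in that range.

Finally, suppose that $X$ satisfies (K1) and that $k$ is nonincreasing on $[0,\infty)$. The process $\widetilde X(t)=\int_0^tX(s)ds$ is self-similar of index $H+1$. Its function $\widetilde k$ is a positive multiple of the convolution of $k$ with $e^{-(H+1)|x|}$ on $\mathbb R$. So $\widetilde k$ satisfies (K1). It is also nonincreasing on $[0,\infty)$, as a convolution of two symmetric unimodal functions. Moreover $e^{(H+1)x}\widetilde k(x)$ is a positive multiple of $\EE\widetilde X(1)\widetilde X(e^x)$, which increases with $x$ because $X$ has positive covariance. Thus $\widetilde X$, once normalized, satisfies both (K1) and (K2). By induction, so do all iterated integrals of a fractional Brownian motion. \qed

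\end{document}
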